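# The Limits of Justifiable Fairness with Latent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-augmented pre-processing, introduced with LatentPre, aims to recover the predictive signal in inadmissible attributes while keeping justifiable fairness. We determine how far this aim can be met when each of the $n$ inadmissible attributes is $\delta$-biased: the sensitive attribute can shift the mean of every function of that attribute by $\delta$ times its range. Suppose that these attributes and the sensitive attribute take $q$ values each, and that no inadmissible attribute directly causes another. We ask for the smallest fairness violation, over all such models and all randomized classifiers, at which accuracy exceeds that of dropping the attributes by $1/4$. For $q=2$ and $n^{-1/50}\le\delta\le1/16$, the answer is $\Theta(\delta^2/\log n)$. For fixed $q\ge3$ and fixed $\delta\le1/16$, it is $2^{-\Theta(\sqrt{\log n})}$. The lower bounds hold for any number of latent states and any pre-processing method. The matching examples are LatentPre policies, on which our classifiers reach accuracy $1-1/n$. Without a latent attribute, the violation is $\Omega(\delta/\log n)$ for every fixed $q$.

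## 1 Introduction

Classifiers inherit the biases of their training data, and repairing that data is a common remedy. Many repairs target *justifiable fairness* [2], which allows a sensitive attribute to affect decisions only through admissible attributes. Capuchin [2], OTClean [3] and CausalPre [4] pursue it by cutting the dependence of the label on inadmissible attributes. Whatever legitimate signal those attributes carry is lost.

Zheng, Jiang and Tan [1] propose to keep this signal. Their framework, LatentPre, fits a policy in which a latent attribute $L$, independent of the sensitive attribute $S$, causes both the label and some inadmissible attributes. It samples from the policy and discards $L$. Since no inadmissible attribute is a parent of the label, they argue that justifiable fairness is preserved.

### 1.1 Fairness after the Latent Attribute Is Discarded

A downstream classifier never sees $L$. It must infer $L$ from attributes that $S$ influences, and this can restore the bias.

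**Example 1 (A fair policy with an unfair classifier).** Let $S$ and $L$ be independent uniform bits, and let $Y=L$. Given $(L,S)$, let $X_1,\dots,X_n$ be independent bits with mean $(1+L+S)/4$, where $n$ is even. This distribution already conforms to a LatentPre policy. The "reasonable" classifier of [1, 2] accepts with probability $\mathbb P[Y=1\mid S,X]$. On a record with $n/2$ ones, this equals $1/(1+(3/4)^{n/2})$ if $S=0$, and one minus that number if $S=1$. The gap tends to $1$. If $S$ is hidden from the classifier, the acceptance rates of the two groups tend to $1/4$ and $3/4$.

A better repair or learner might avoid this outcome. We therefore ask how fair *any* useful classifier can be, under the most favorable latent structure.

### 1.2 Contributions

We find the smallest violation of justifiable fairness at which $n$ inadmissible attributes, each $\delta$-biased, can raise accuracy by $1/4$. In the table, these attributes and $S$ take $q$ values each, there are no edges among the inadmissible attributes, and $n$ is large.

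| Setting | Without a latent attribute | With the best latent attribute |
|---|---|---|
| $q=2$, $\;n^{-1/50}\le\delta\le1/16$ | $\Omega(\delta/\log n)$ | $\Theta(\delta^2/\log n)$ |
| fixed $q\ge3$, fixed $\delta\le1/16$ | $\Omega(1/\log n)$ | $2^{-\Theta(\sqrt{\log n})}$ |

Thus no improvement of LatentPre can combine exact fairness with a gain from such attributes. Latent structure does help approximately, and by how much depends on the domain size. With two values, the violation can decay only logarithmically in $n$. With three, it can decay faster than every power of $1/\log n$, but not like a power of $1/n$.

**Challenges.** Justifiable fairness imposes a constraint for every way of fixing some inadmissible attributes. Using these constraints one attribute at a time gives only the lower bound $\Omega(\delta/n)$. A better bound must cope with arbitrary correlations induced by $L$. A matching example must satisfy exponentially many constraints, including those for interventions that imitate other individuals' records.

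**Technical overview.** For the lower bounds, we assemble one record from many independent ones and change their sensitive values one at a time. Binary attributes allow assembly by voting. For larger domains we use averaging and remove its error recursively. For the examples, the latent state selects a random codeword that is planted in the record. Every intervention is nearly uncorrelated with most codewords. We join records that differ by changing $S$ along such a codeword, and classify by distance in the resulting graph. With three or more values, two codewords cannot interact and both remain movable, which makes the distances much longer.

**Roadmap.** Sections 2 and 3 give the definitions and results. Section 4 proves the lower bounds, and Section 5 constructs the examples. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

We write $\log$ for $\log_2$, $e_a$ for the unit vector at $a$, and $\operatorname{osc}(g)=\max g-\min g$. We use Hoeffding's inequality [5]: the mean of $N$ independent variables, each confined to an interval of length $b$, exceeds its expectation by $t>0$ or more with probability at most $\exp(-2Nt^2/b^2)$.

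### 2.1 Causal Models and Policies

All attributes have finite domains. A *model* is a causal DAG with conditional probability tables on:

- a sensitive attribute $S$ with $r\ge2$ values;
- inadmissible attributes $X=(X_1,\dots,X_n)$, $n\ge2$, with at most $q$ values each;
- admissible and additional attributes, together denoted by $C$;
- a latent attribute $L$ without parents, and a label $Y\in\{0,1\}$ without children.

Let $\chi$ be the chromatic number of the graph of edges among the $X_j$. It is $1$ if there are no such edges, and at most $d+1$ if each $X_j$ has at most $d$ inadmissible parents.

Our examples have empty $C$ and factor as
$$\mathbb P[S]\;\mathbb P[L]\;\mathbb P[\mathcal I_1\mid L,S]\;\mathbb P[\mathcal I_2\mid L,S]\;\mathbb P[Y\mid L],$$
where $\mathcal I_1,\mathcal I_2$ partition $X$, and $L$ has at most $\min(|\mathcal I_1|,|\mathcal I_2|)$ states. We call these *LatentPre policies*, since they have the form and obey the state bound of [1, Sections 4.2 and 5.1].

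### 2.2 Justifiable Fairness and Utility

A *classifier* $f(s,x,c)\in[0,1]$ gives the probability of predicting $1$. Its *violation* is
$$\operatorname{viol}(f)=\max\Big|\mathbb E[f\mid do(S=s),do(K=\kappa)]-\mathbb E[f\mid do(S=s'),do(K=\kappa)]\Big|.$$
The maximum is over $s,s'$, sets $K$ of non-sensitive features that contain all admissible ones, and assignments $\kappa$. Justifiable fairness [1, 2] is the condition $\operatorname{viol}(f)=0$.

The *gain* of $f$ is its accuracy minus the best accuracy of a classifier that reads only $C$. That comparator corresponds to the "Dropped" baseline of [1].

## 3 Problem Statement

An attribute that is declared inadmissible but is unaffected by $S$ can be used freely. A limit on utility therefore needs a measure of bias.

**Definition 1 (Bias).** Fix $C$ and all inadmissible attributes except $X_j$ by intervention, and let $P_{j,s}$ be the law of $X_j$ under $do(S=s)$. For $0<\delta\le1$, the model is *$\delta$-biased* if, for every $j$, every such intervention and every real function $\varphi$,
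$$\max_{s,s'}\big(\mathbb E_{P_{j,s'}}\varphi-\mathbb E_{P_{j,s}}\varphi\big)\ge\delta\operatorname{osc}(\varphi).\tag{1}$$

For a binary attribute, (1) says that $S$ has a direct effect of at least $\delta$. In general, it holds for some $\delta>0$ exactly when no nonconstant function of $X_j$ has the same mean in all groups. This requires $S$ to have at least as many values as $X_j$. Attributes that fail (1) may be counted as additional attributes in $C$, in which case the baseline keeps them.

**Theorem 1 (Limits).** *In every $\delta$-biased model, every classifier satisfies $\operatorname{gain}(f)\le R\cdot\operatorname{viol}(f)$ for each of the following choices of $R$. The implied constants are absolute.*

- *(a) $R=3n/\delta$.*
- *(b) If $q=2$, then $R=O\big(\chi r^2\delta^{-2}\log(rn)\big)$.*
- *(c) For every $q$, $R=O\big(\chi q^3r^2\delta^{-3}\,2^{3\sqrt{\log n}}\log^2(nqr/\delta)\big)$.*
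- *(d) If $L$ has only one state, then $R=O\big(\chi qr^2\delta^{-1}\log n\big)$.*

**Theorem 2 (Examples).** *Fix $q\ge2$. For all sufficiently large $n$ and all $\delta\in[n^{-1/50},1/16]$, there is a $\delta$-biased LatentPre policy with $q$-valued inadmissible attributes, $r=q$, $\chi=1$ and a uniform label, together with a classifier $f$ of accuracy at least $1-1/n$, such that*
$$\operatorname{viol}(f)=O(\delta^2/\log n)\quad\text{if }q=2,\qquad \operatorname{viol}(f)\le4\cdot2^{-0.4\sqrt{\log n}}\quad\text{if }q\ge3.$$

Let $\varepsilon_q(n,\delta)$ be the infimum of $\operatorname{viol}(f)$ over $\delta$-biased models with $r=q$ and $\chi=1$, and over classifiers with gain at least $1/4$. The two theorems give the following.

**Corollary 1.** *As $n\to\infty$, $\varepsilon_2(n,\delta)=\Theta(\delta^2/\log n)$ uniformly for $\delta\in[n^{-1/50},1/16]$. For fixed $q\ge3$ and fixed $\delta\le1/16$,*
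$$2^{-(3+o(1))\sqrt{\log n}}\le\varepsilon_q(n,\delta)\le4\cdot2^{-0.4\sqrt{\log n}}.$$

Theorem 1 applies however $f$ is trained, so it limits every pre-processing method. Conversely, Theorem 2 can be realized by pre-processing at the population level. If each label is replaced by a coin of bias $f(X)$, the reasonable classifier becomes $f$.

## 4 Limits on Utility

### 4.1 Reduction to One Class of Attributes

Split the inadmissible attributes into $\chi$ classes with no internal edges. Choose a class, and fix $C$ and the other classes by intervention. Let $P_s$ be the joint law of the chosen class under $do(S=s)$.

The only unfixed parent that a member can have is $L$. Hence intervening on some members leaves the joint law of the others unchanged. The marginals of $P_s$ satisfy (1), and $P_s$ is a product law if $L$ has one state.

Call a function $g$ of the class *$\varepsilon$-balanced* if, for all coordinate sets $J$, assignments $z$ and values $s,s'$,
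$$\big|\mathbb E_{Z\sim P_s}\,g(Z_J,z_{J^c})-\mathbb E_{Z\sim P_{s'}}\,g(Z_J,z_{J^c})\big|\le\varepsilon.\tag{2}$$

**Lemma 1.** *Let $\Lambda\ge1$. Suppose that, for each such family $(P_s)$ and each $\varepsilon\ge0$, every $\varepsilon$-balanced $g$ has $\operatorname{osc}(g)\le\Lambda\varepsilon$. Then $\operatorname{gain}(f)\le3\chi\Lambda\operatorname{viol}(f)$.*

*Proof.* Put $v=\operatorname{viol}(f)$. Fixing all non-sensitive features gives $|f(s,x,c)-f(s',x,c)|\le v$. Thus, for any $s_0$ and $c$, the restriction of $f(s_0,\cdot,c)$ to one class is $3v$-balanced. Changing the classes in turn gives $\operatorname{osc}f(\cdot,\cdot,c)\le3\chi\Lambda v+2v$. So $f$ is uniformly within half this amount of a classifier that reads only $C$, and their accuracies differ by no more. ∎

Using $n$ singleton classes instead, (1) gives $\Lambda=1/\delta$. This proves Theorem 1(a). In the rest of this section, $g$ is $\varepsilon$-balanced and $\Delta=\operatorname{osc}(g)$.

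### 4.2 Binary Attributes

*Proof of Theorem 1(b).* Take two points $x,x'$. For every coordinate where they differ, (1) supplies an ordered pair $(s,s')$ with
$$P_{j,s'}(x'_j)\ge P_{j,s}(x'_j)+\delta.$$
First suppose that one pair serves all these coordinates.

Draw independent records $Z^1,\dots,Z^k$ and assemble a record $\Phi$ as follows. Where $x_j=x_j'$, use the common value. Elsewhere, set $\Phi_j=x'_j$ if the fraction of records with $Z^i_j=x'_j$ exceeds $P_{j,s}(x'_j)+\delta/2$, and set $\Phi_j=x_j$ otherwise.

Condition on all records except $Z^i$. Since the vote is monotone and the attributes are binary, each $\Phi_j$ is either constant or equal to $Z^i_j$. By (2), changing the law of $Z^i$ from $P_s$ to $P_{s'}$ changes $\mathbb Eg(\Phi)$ by at most $\varepsilon$.

If all records have law $P_s$, then $\Phi=x$ except with probability at most $ne^{-k\delta^2/2}$. If all have law $P_{s'}$, the same holds for $x'$. Therefore
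$$|g(x)-g(x')|\le k\varepsilon+2ne^{-k\delta^2/2}\Delta.$$

For general $x,x'$, group the coordinates by their pairs and change one group at a time. This multiplies the bound by at most $r^2$. Taking $k=\lceil2\delta^{-2}\ln(4r^2n)\rceil$ gives $\Delta\le r^2k\varepsilon+\Delta/2$. Lemma 1 applies with $\Lambda=2r^2k$. ∎

### 4.3 General Domains

For a tuple $u=(u_j)$ of probability vectors, let $G(u)$ be the mean of $g$ under their product. Then
$$|G(u)-G(u')|\le\tfrac{\Delta}{2}\textstyle\sum_j\|u_j-u'_j\|_1.\tag{3}$$

Let $t_j\in[0,1]$, and let $z_j$ be a nonnegative vector of total mass $1-t_j$. Independently for each $j$, leave coordinate $j$ free with probability $t_j$, and fix it to $a$ with probability $z_j(a)$. Averaging (2) gives
$$\big|\mathbb E_{P_s}G\big((z_j+t_je_{Z_j})_j\big)-\mathbb E_{P_{s'}}G\big((z_j+t_je_{Z_j})_j\big)\big|\le\varepsilon.\tag{4}$$

Let $\omega(\gamma,\rho)$ be the supremum of $|G(u)-G(u')|$ over tuples with all entries at least $\gamma$ and $\max_j\|u_j-u_j'\|_1\le\rho$.

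**Lemma 2.** *Let $h,N\ge1$ be integers, and put $\zeta=2^{1-h}\delta/q$ and $\beta=2nqr^2e^{-2N\zeta^2}$. If $\rho\le\delta\gamma$, then*
$$\omega(\gamma,\rho)\le r^2N\varepsilon+2\beta\Delta+2\,\omega(\gamma/2,\,2^{-h}\rho).$$
*If in addition every $P_s$ is a product law, then $\omega(\gamma,\rho)\le r^2\varepsilon$.*

*Proof.* A vector $v$ with sum zero and $\|v\|_1\le2\delta$ satisfies $v\cdot\varphi\le\delta\operatorname{osc}(\varphi)$ for all $\varphi$. By (1) and hyperplane separation, it lies in the convex hull of the differences $P_{j,s'}-P_{j,s}$. So for $u,u'$ as in the definition of $\omega$, we can write
$$u'_j-u_j=\sum_{\pi=(s,s')}a_{j,\pi}(P_{j,s'}-P_{j,s}),\qquad a_{j,\pi}\ge0,\qquad\sum_\pi a_{j,\pi}\le\frac{\rho}{2\delta}\le\frac\gamma2.$$

Draw independent records $Z^{\pi,i}$ for all pairs $\pi$ and all $i\le N$, and define
$$U_j=u_j+\sum_{\pi=(s,s')}a_{j,\pi}\Big(\frac1N\sum_{i=1}^Ne_{Z_j^{\pi,i}}-P_{j,s}\Big).$$
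This vector has total mass one, and its nonrandom part has all entries at least $\gamma/2$. As a function of any one record, $U$ has the form in (4). Switching every $Z^{(s,s'),i}$ from law $P_s$ to law $P_{s'}$ therefore changes $\mathbb EG(U)$ by at most $r^2N\varepsilon$.

Before the switches, all empirical frequencies are within $\zeta$ of their means, except with probability at most $\beta$. When they are,
$$\|U_j-u_j\|_1\le\frac{\rho}{2\delta}\,q\zeta=2^{-h}\rho\quad\text{for all }j.$$
Hence $|\mathbb EG(U)-G(u)|\le\omega(\gamma/2,2^{-h}\rho)+\beta\Delta$. After the switches, the same holds with $u'$ in place of $u$. This proves the first claim.

For product laws, take $N=1$. The $U_j$ are then independent, so $\mathbb EG(U)=G(\mathbb EU)$. This equals $G(u)$ before the switches and $G(u')$ after them. ∎

*Proof of Theorem 1(c) and (d).* Given a point $x$, let $u(\lambda)_j$ be the mixture of $e_{x_j}$ and the uniform law, with weight $\lambda$ on the latter. The endpoint $u(1)$ does not depend on $x$. At $\lambda=1/(8n)$, (3) gives $|G(u(\lambda))-g(x)|\le\Delta/8$.

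Starting there, repeatedly replace $\lambda$ by $\lambda'=\min\{1,(1+\delta/(2q))\lambda\}$. This reaches $1$ within $M=\lceil4q\delta^{-1}\ln(8n)\rceil$ steps. Each step changes $G$ by at most $\omega(\gamma,\rho)$, where $\gamma=\lambda/q$ and $\rho=2(\lambda'-\lambda)\le\delta\gamma$. The values of $\rho$ sum to at most $2$.

For product laws, we obtain $\Delta\le2(\Delta/8+Mr^2\varepsilon)$. With Lemma 1, this proves (d).

In general, apply Lemma 2 recursively $h$ times and finish with (3). The condition $\rho\le\delta\gamma$ persists, so
$$\omega(\gamma,\rho)\le2^h(r^2N\varepsilon+2\beta\Delta)+2^{h-h^2}n\rho\Delta/2.$$
Choose
$$h=\big\lceil\sqrt{\log(8n)}\,\big\rceil+1,\qquad N=\big\lceil(2\zeta^2)^{-1}\ln(32nqr^2M2^h)\big\rceil.$$
Then $n2^{h-h^2}\le1/8$ and $M2^{h+1}\beta\le1/8$. Summing over the steps gives
$$|g(x)-G(u(1))|\le3\Delta/8+M2^hr^2N\varepsilon.$$
Thus $\Delta\le8M2^hr^2N\varepsilon$. Since $N=O(4^hq^2\delta^{-2}\log(nqr/\delta))$, Lemma 1 gives (c). ∎

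## 5 Design and Analysis of the Examples

Throughout this section, $q$ is fixed, $n$ is large and $n^{-1/50}\le\delta\le1/16$. All estimates are uniform in $\delta$.

### 5.1 The Policy

Define a law $\mu$ on $\mathbb Z_q$ by
$$\mu(a)=(1-8\delta)/q+8\delta\cdot\mathbf 1[a=0].$$
Every value has probability at least $1/(2q)$. Let $m=\lfloor n/4\rfloor$, and draw a *codebook* $(\xi_{l,j})_{l\le m,\,j\le n}$ with independent entries of law $\mu$. Each property we require will hold with probability $1-o(1)$, so some fixed codebook has them all.

Let $L=(B,\ell)$ be uniform on $\{0,1\}\times[m]$, let $S$ be independent and uniform on $\mathbb Z_q$, and let $Y=B$. Independently for each $j$, set
$$X_j=\begin{cases}\xi_{\ell,j}+S&\text{with probability }1/4,\\ B&\text{with probability }1/2,\\ \text{a uniform element of }\mathbb Z_q&\text{with probability }1/4.\end{cases}$$
Splitting $X$ into halves shows that this is a LatentPre policy. Whatever the codebook, $\ell$ and $S$ are,
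$$\mathbb P[X_j=1\mid B=0]\le3/8,\qquad\mathbb P[X_j=1\mid B=1]\ge1/2.\tag{5}$$

Except with probability at most $2nq\exp(-32m\delta^2/q^2)=o(1)$, the empirical law of every column $(\xi_{l,j})_{l\le m}$ is within $4\delta$ of $\mu$ in $\ell_1$ distance. Then
$$\mathbb E_{P_{j,s'}}\varphi-\mathbb E_{P_{j,s}}\varphi\ge2\delta\big(\varphi(s')-\varphi(s)\big)-\delta\operatorname{osc}(\varphi).$$
Taking $s'$ to maximize $\varphi$ and $s$ to minimize it shows that the policy is $\delta$-biased.

### 5.2 The Classifier

A *template* is a string $\sigma\in(\mathbb Z_q\cup\{*\})^n$. Write $\sigma\langle l,s\rangle$ for the record obtained by replacing each star, at position $j$, by $\xi_{l,j}+s$.

For vectors of length $n$, put $\langle g,g'\rangle=\frac1n\sum_jg_jg'_j$. We identify a function of a column $\xi=(\xi_l)_{l\le m}$ with the vector of its values on the $n$ codebook columns. Expectations of such functions refer to $\xi\sim\mu^m$.

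A *test at $l$ of order at most $d$* is a function $\psi$ of $(\xi_i)_{i\in T}$, where $l\in T$ and $|T|\le d$, whose mean over $\xi_l$ is zero for every value of the other variables. Given a finite family $\Psi$ of tests and $\eta>0$, call $l$ *quiet* for $\sigma$ if
$$|\langle\mathbf 1_{\sigma=a},\psi\rangle|\le\eta\quad\text{for all }a\in\mathbb Z_q\cup\{*\}\text{ and all tests }\psi\in\Psi\text{ at }l.$$

The next lemma adapts a standard argument from statistical query lower bounds [6].

**Lemma 3.** *Suppose that all tests have order at most $d$ and absolute value at most $\Gamma$. Except with probability at most $2|\Psi|^2\exp(-n\eta^4/(8\Gamma^4))$, every template has at most $2(q+1)d\Gamma^2/\eta^2$ indices that are not quiet.*

*Proof.* If $\psi$ is a test at $l$ and $\psi'$ does not involve $l$, then $\mathbb E\psi\psi'=0$. By Hoeffding's inequality, all such pairs satisfy $|\langle\psi,\psi'\rangle|\le\eta^2/2$, except with the stated probability.

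Fix $\sigma$ and $a$. Suppose that $M$ indices $l$ have tests $\psi_l$ with $\langle\mathbf 1_{\sigma=a},\psi_l\rangle>\eta$, after changing signs if necessary. There are at most $Md$ ordered pairs $(l,l')$ for which $\psi_{l'}$ involves $l$. By Cauchy–Schwarz,
$$M^2\eta^2\le\Big\langle\sum_l\psi_l,\sum_l\psi_l\Big\rangle\le M^2\eta^2/2+Md\Gamma^2.$$
So $M\le2d\Gamma^2/\eta^2$. Now sum over $a$. ∎

Form a graph on $\mathbb Z_q^n$ by joining $\sigma\langle l,s\rangle$ to $\sigma\langle l,s'\rangle$ whenever $s\ne s'$ and $l$ is quiet for $\sigma$. We call $l$ the *index* of this step.

**Lemma 4.** *Suppose that an integer $k\ge1$ and sets of records $\mathcal R_0,\mathcal R_1$ satisfy:*

- *(i) every template has at most $m/k$ indices that are not quiet;*
- *(ii) $\mathbb P[X\notin\mathcal R_Y]\le1/n$;*
- *(iii) no walk of at most $k$ steps joins $\mathcal R_0$ to $\mathcal R_1$.*

*Then $f(x)=\min\{1,\operatorname{dist}(x,\mathcal R_0)/k\}$ has accuracy at least $1-1/n$ and violation at most $2/k$.*

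*Proof.* By (iii), $f=b$ on $\mathcal R_b$, so (ii) gives the accuracy. Under $do(S=s)$ and $do(K=\kappa)$, the record is $\sigma\langle\ell,s\rangle$ for a random template $\sigma$. This template is independent of $\ell$, and its law does not depend on $s$. Use the same $\sigma$ and $\ell$ for $s$ and $s'$. With probability at least $1-1/k$, the index $\ell$ is quiet, and then the two values of $f$ differ by at most $1/k$. ∎

For (ii), it suffices to bound the failure probability by $n^{-2}$ over the codebook and the record together, and then use Markov's inequality. In this joint experiment, given $(L,S)$, the $n$ pairs formed by column $j$ and $X_j$ are independent. Hoeffding's inequality therefore applies to them.

### 5.3 Binary Attributes

Here the effect of changing $S$ along one codeword can be undone by reweighting the coordinates. Each reweighting multiplies the second moment of the weights by only $1+O(\delta^2)$.

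*Proof of Theorem 2 for $q=2$.* Set
$$k=\Big\lfloor\frac{\ln n}{20000\,\delta^2}\Big\rfloor\le n^{0.04}\ln n,\qquad\Gamma=n^{0.1},\qquad\eta=n^{-0.05}.$$
Let $\lambda(a)=\mu(a+1)/\mu(a)$. Then $\lambda\le3$, $\mathbb E\lambda=1$, and
$$\mathbb E\lambda^2=1+\frac{256\delta^2}{1-64\delta^2}\le e^{400\delta^2}.$$
For $T\subseteq[m]$ with $|T|\le k$, define
$$W_T=\prod_{l\in T}\lambda(\xi_l),\qquad w_T=\min\{W_T,\Gamma\}.$$
Thus $\mathbb Ew_T\le1$ and $\mathbb EW_T^2\le n^{0.02}$. Every union bound below has $\exp(O(k\log n))$ terms.

**Conditions (i) and (ii).** Use the tests $w_T\cdot(\xi_l-\mu(1))$ at $l$, for $l\notin T$ and $|T|<k$. Since $n\eta^4/\Gamma^4=n^{0.4}$, Lemma 3 leaves at most $6kn^{0.3}\le m/k$ indices that are not quiet. Viewing records as $0/1$ vectors, put
$$\mathcal R_0=\{x:\langle x,w_T\rangle\le0.4\text{ for all }|T|\le k\},\qquad\mathcal R_1=\{x:\langle x,1\rangle\ge0.45\}.$$
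By (5), each defining inequality of $\mathcal R_Y$ fails with probability $\exp(-\Omega(n/\Gamma^2))$. This gives (ii).

**Truncation.** Let $l\notin T$ and $|T|<k$. The function $|w_{T\cup\{l\}}-w_T\lambda(\xi_l)|$ vanishes if $W_T\le\Gamma/3$ and is always at most $3w_T$. Its expectation is therefore at most $9\,\mathbb EW_T^2/\Gamma\le\eta/2$. Its average over the codebook exceeds $\eta$ with probability at most $\exp(-n^{0.7}/18)$. We may thus assume that all these averages are at most $\eta$.

**One step.** Let $x=\sigma\langle l,s\rangle$ and $x'=\sigma\langle l,s+1\rangle$, with $l$ quiet and $T$ as above. Write $z=\mathbf 1_{\sigma=1}$ and $t=\mathbf 1_{\sigma=*}$. Every $\varphi:\{0,1\}\to[0,3]$ has the form
$$\varphi(a)=\mathbb E\varphi+(\varphi(1)-\varphi(0))(a-\mu(1)).$$
So for $g\in\{z,t\}$, quietness puts $\langle g,w_T\varphi(\xi_l)\rangle$ within $3\eta$ of $(\mathbb E\varphi)\langle g,w_T\rangle$.

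Now $x=z+t\,\mathbf 1[\xi_l=s+1]$ and $x'=z+t\,\mathbf 1[\xi_l=s]$, while $\lambda(s)\mu(s)=\mu(s+1)$. Hence the number
$$\langle z,w_T\rangle+\mu(s+1)\langle t,w_T\rangle$$
is within $3\eta$ of $\langle x,w_T\rangle$ and within $6\eta$ of $\langle x',w_T\lambda(\xi_l)\rangle$. Adding the truncation error gives
$$|\langle x,w_T\rangle-\langle x',w_{T\cup\{l\}}\rangle|\le10\eta.\tag{6}$$
The same holds with $x$ and $x'$ exchanged.

**Condition (iii).** Follow a walk $x_0,x_1,\dots$ of at most $k$ steps from $x_0\in\mathcal R_1$. Let $T_p$ be the set of indices used an odd number of times in the first $p$ steps. By (6),
$$\langle x_p,w_{T_p}\rangle\ge0.45-10k\eta>0.4.$$
So the walk never enters $\mathcal R_0$. Lemma 4 gives violation at most $2/k=O(\delta^2/\log n)$. ∎

### 5.4 Attributes with Three or More Values

Let $q\ge3$, and set
$$H=\lfloor0.4\sqrt{\log n}\rfloor,\quad k=2^H,\quad D=2H+2,\quad\theta=\frac1{400k^2},\quad\eta=\frac{\theta}{(12k)^H}.$$

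A *cell* is a partial assignment $\alpha:T\to\mathbb Z_q$ with $T\subseteq[m]$. Its size is $|\alpha|=|T|$, and we put $\mu(\alpha)=\prod_{l\in T}\mu(\alpha_l)$. For a sequence $g=(g_j)_{j\le n}$ of scalars or vectors, define
$$g[\alpha]=\frac1{n\,\mu(\alpha)}\sum_{j:\ \xi_{l,j}=\alpha_l\text{ for all }l\in T}g_j.$$
For $l\notin T$, we have the exact identity
$$g[\alpha]=\sum_a\mu(a)\,g[\alpha,l\mapsto a].\tag{7}$$
Let $\operatorname{dep}_d(g;l)$ be the maximum of $\|g[\alpha]-g[\alpha']\|_\infty$ over pairs of cells that have the same domain, have size at most $d$, and differ only at $l$.

For each such pair with $d=D$, use the following test at $l$:
$$\mathbf 1[\xi_T=\alpha]/\mu(\alpha)-\mathbf 1[\xi_T=\alpha']/\mu(\alpha').$$
Here $\Gamma=(2q)^D=n^{o(1)}$, $\;1/\eta\le n^{0.16+o(1)}$ and $\log|\Psi|=O(D\log n)$. Since $n\eta^4/\Gamma^4\ge n^{0.36-o(1)}$, Lemma 3 leaves at most $n^{0.32+o(1)}\le m/k$ indices that are not quiet. This is condition (i).

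Encode a record by the sequence $(e_{x_j})_j$. Encode a template by its star indicator $t$ and the sequence $z$ that equals $e_{\sigma_j}$ at fixed positions and $0$ at stars. If $\alpha$ assigns $l$, then
$$\sigma\langle l,s\rangle[\alpha]=z[\alpha]+t[\alpha]\,e_{\alpha_l+s}.\tag{8}$$
Quietness says that $\operatorname{dep}_D(t;l)\le\eta$ and $\operatorname{dep}_D(z;l)\le\eta$. By (7), deleting a quiet index from a cell of size at most $D$ changes $t[\alpha]$ by at most $\eta$.

Fix a walk $x_0,x_1,\dots$ of at most $k$ steps. Step $p$ goes from $x_{p-1}$ to $x_p$, with index $l_p$ and template $(t_p,z_p)$. Indices may repeat. For a cell $\alpha$ that does not assign $l$, define
$$A_{l,\alpha}(x)=\big\|x[\alpha,l\mapsto0]-x[\alpha,l\mapsto1]\big\|_\infty.$$
We use two facts.

- **(F1)** If $l_p\ne l$, then $\operatorname{dep}_d(x_p-x_{p-1};l)\le\operatorname{dep}_{d+1}(t_p;l)$. For cells that assign $l_p$, this follows from (8), because $z_p$ cancels. For other cells, first use (7) to average over the value at $l_p$. In particular, step $p$ changes $A_{l,\alpha}$ by at most $\operatorname{dep}_{|\alpha|+2}(t_p;l)$.
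- **(F2)** If $l_p=l$ and $|\alpha|<D$, then $A_{l,\alpha}(x_{p-1})$ and $A_{l,\alpha}(x_p)$ are both within $2\eta$ of $t_p[\alpha]$. Indeed, in (8) the difference of the $z_p$ terms has norm at most $\eta$. The difference of the $t_p$ terms has norm $\max_{a\in\{0,1\}}t_p[\alpha,l\mapsto a]$, which is within $\eta$ of $t_p[\alpha]$.

By definition, the stars of a step are nearly independent of that step's own codeword. The key lemma extends this to every codeword used in the walk.

**Lemma 5 (Rigidity).** *For $0\le h\le H$ and any steps $i,i'$ with $|i-i'|<2^h$,*
$$\operatorname{dep}_{D-2h}(t_i;l_{i'})\le\eta_h:=(12k)^h\eta.$$

*Proof.* Quietness covers every case with $l_i=l_{i'}$, including $h=0$. Assume the claim for some $h<H$, and put $d=D-2h$. Let $|i-i'|<2^{h+1}$, with $l=l_i$ different from $l'=l_{i'}$. Reversing the walk if necessary, assume $i<i'$.

Let $u$ be the last step in $[i,i')$ with index $l$, and let $v\le i'$ be the first step after $u$ with index $l'$. No step strictly between $u$ and $v$ has index $l$ or $l'$. Fix values $b\ne b'$ and a cell $\beta$ of size at most $d-3$ that assigns neither $l$ nor $l'$.

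**From $i$ to $u$.** Let $\alpha$ be $(\beta,l'\mapsto b)$ or $(\beta,l'\mapsto b')$. A step $p$ strictly between $i$ and $u$ is at distance less than $2^h$ from one of them, so $\operatorname{dep}_d(t_p;l)\le\eta_h$. By (F1) or (F2), it changes $A_{l,\alpha}$ by at most $4\eta_h$. Applying (F2) at steps $i$ and $u$ gives
$$|t_i[\alpha]-t_u[\alpha]|\le4k\eta_h.\tag{9}$$

**From $u$ to $v$.** Write $x_u=\sigma_u\langle l,s\rangle$ and $x_{v-1}=\sigma_v\langle l',s'\rangle$. Because $q\ge3$, we can choose $a$ with
$$a+s\notin\{b+s',\,b'+s'\}.$$
Choose any $a'\ne a$, and abbreviate $[\beta,l\mapsto a,l'\mapsto b]$ to $[a,b]$. Let $Q(x)$ be coordinate $a+s$ of
$$x[a,b]-x[a,b']-x[a',b]+x[a',b'].$$
By (8), quietness and the choice of $a$,
$$\big|Q(x_u)-(t_u[a,b]-t_u[a,b'])\big|\le2\eta,\qquad|Q(x_{v-1})|\le2\eta.$$

A step $p$ strictly between $u$ and $v$ is at distance less than $2^h$ from one of them. Pairing the four terms of $Q$ along either $l$ or $l'$, and using (F1), we get
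$$|Q(x_p)-Q(x_{p-1})|\le2\min\{\operatorname{dep}_d(t_p;l),\operatorname{dep}_d(t_p;l')\}\le2\eta_h.$$
Summing over these steps and then deleting $l$ from the two cells gives
$$\big|t_u[\beta,l'\mapsto b]-t_u[\beta,l'\mapsto b']\big|\le6\eta+2(k-2)\eta_h\le3k\eta_h.$$

By (9), the corresponding difference for $t_i$ is at most $11k\eta_h$. For cells that also assign $l$, deleting $l$ costs a further $2\eta$. Hence $\operatorname{dep}_{d-2}(t_i;l')\le12k\eta_h$. ∎

*Proof of Theorem 2 for $q\ge3$.* Write $A_l=A_{l,\emptyset}$, and define
$$V_l(x)=\frac1n\sum_j\frac{\mathbf 1[x_j=1]}{q\,\mu(\xi_{l,j})}.$$
This is coordinate $1$ of $\frac1q\sum_ax[l\mapsto a]$. The weights $1/(q\mu(\xi_{l,j}))$ have mean one and are at most two. Put
$$\begin{aligned}\mathcal R_0&=\{x:\text{for some }l_0,\ V_{l_0}(x)\le0.4\text{ and }A_l(x)\le\theta\text{ for all }l\ne l_0\},\\ \mathcal R_1&=\{x:V_l(x)\ge0.45\text{ for all }l\}.\end{aligned}$$

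**Condition (ii).** Condition on $(L,S)$ and take $l_0=\ell$. For $l\ne\ell$, the record is independent of codeword $l$. Each coordinate of $X[l\mapsto0]-X[l\mapsto1]$ is then an average of $n$ independent centered terms bounded by $2q$. By (5), every $V_l(X)$ has mean at most $3/8$ if $B=0$, and at least $1/2$ if $B=1$. Since $\theta=n^{-o(1)}$, Hoeffding's inequality and a union bound give (ii).

**Condition (iii).** Let the walk start at $x_0\in\mathcal R_0$, with witness $l_0$. Lemma 5 with $h=H$ gives $\operatorname{dep}_2(t_p;l)\le\theta$ for every step $p$ and every index $l$ used in the walk. By (F1) and (F2), each step changes each such $A_l$ by at most $4\theta$.

If $l_p\ne l_0$, then (F2) bounds the fraction of stars at step $p$ by
$$t_p[\emptyset]\le A_{l_p}(x_0)+4k\theta\le5k\theta.$$
Only starred positions change, so this step changes $V_{l_0}$ by at most $10k\theta$.

If $l_p=l_0$, then by (8) the only term of $V_{l_0}(\sigma_p\langle l_0,s\rangle)$ that depends on $s$ is $t_p[l_0\mapsto1-s]/q$. So this step changes $V_{l_0}$ by at most $\eta$.

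The total change is at most $10k^2\theta=0.025$, and the walk cannot reach $\mathcal R_1$. Lemma 4 gives violation at most $2/k\le4\cdot2^{-0.4\sqrt{\log n}}$. ∎

## 6 Related Work

Salimi et al. [2] define justifiable fairness. Under faithfulness, they show that it holds exactly when every directed path from $S$ to the *prediction* meets an admissible attribute [2, Theorem 3.5]. This is the closest earlier impossibility result. It gives no rate for approximate fairness, whereas Theorem 1 is quantitative and replaces faithfulness by (1). Their sufficient condition on training data is a conditional independence between the label and the inadmissible attributes. A latent-augmented policy [1] need not satisfy it, as Example 1 shows.

Zuo et al. [7] define approximate interventional fairness for one admissible set, and our violation is its maximum over all supersets. Galhotra et al. [8] also intervene on the admissible set alone. Kichutkin and Marx [9] characterize fair linear predictors with one mediator and derive a trade-off between accuracy and robustness to distribution shift. Our lower bounds use the supersets, so they do not apply to these other criteria or to the observational ROD score reported in [1]. We know of no earlier tight bounds for approximate justifiable fairness in terms of the number of attributes.

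The closest mathematical work concerns the coin problem. A lemma of Tal, reported by Agrawal [10, Lemma 3.2], controls how the mean of a function varies between product laws by examining its restrictions, with a logarithmic loss near the boundary. It uses a technique of Chattopadhyay et al. [11], which also underlies (4). Theorem 1(d) is an argument of this kind. Parts (b) and (c) handle correlated laws, and Theorem 2 shows that the product bound fails for them. Switching one record at a time is the standard hybrid argument, and the recursive error correction in Lemma 2 is similar in spirit to the Solovay–Kitaev construction [12].

## 7 Conclusion

With $\delta$-biased attributes, latent augmentation cannot deliver both exact justifiable fairness and a gain in accuracy. In the setting of Corollary 1, the best violation compatible with a constant gain is $\Theta(\delta^2/\log n)$ for binary attributes and $2^{-\Theta(\sqrt{\log n})}$ for larger domains.

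These results are asymptotic. For small schemas, the elementary bound in Theorem 1(a) is the stronger one. Our classifiers are randomized, and we give no efficient way to evaluate them. The constant in the exponent for $q\ge3$, and the optimal dependence on $\chi$ and $r$, remain open.
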